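\documentclass[10pt]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cova}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\ZZ}{\mathcal{Z}}

\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Dimension-free stability of an extremal property of the normal
distribution, with an entropic analog}
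\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be a centred strongly log-concave vector whose parameter is the identity
and whose covariance matrix has eigenvalues $1-\eps_i$. Hillion, Johnson and
Saumard showed that $\eps_i\ge0$, and that $X$ is Gaussian when all the $\eps_i$
vanish. We prove that, in every dimension and for every admissible covariance
matrix, the largest possible squared Wasserstein distance from $X$ to the
standard Gaussian is $\sum_i\eps_i/\log^2(e/\eps_i)$, up to universal constant
factors. We also give a dimension-free bound on the relative entropy of $X$ from
the Gaussian with the same covariance. This second bound has the optimal order
when the non-zero $\eps_i$ are equal.
\end{abstract}

\section{Introduction and definitions}

This paper studies how far a strongly log-concave law on $\RR^d$ can be from the
Gaussian once its covariance matrix is known. We refer to \cite{SW} for
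background on these laws.

\begin{definition}
Let $\Sigma$ be positive definite and let $X$ have density $f$ on $\RR^d$.
\begin{enumerate}
\item We write $X\in SLC(\Sigma,d)$ if $f(x)e^{\langle\Sigma^{-1}x,x\rangle/2}$
is log-concave.
\item In that case we put $\widetilde X=\Sigma^{-1/2}(X-\EE X)$. The
\emph{deficits} of $X$ are the eigenvalues $\eps_1,\dots,\eps_d$ of
$\Id-\cova(\widetilde X)$. We set $\ell_i=\log(e/\eps_i)$, with $\ell_i=\infty$
if $\eps_i=0$, and
\[
m=\sum_i\eps_i,\qquad q=\sum_i\eps_i^2,\qquad
\Omega=\sum_i\frac{\eps_i}{\ell_i^2}.
\]
\end{enumerate}
\end{definition}

Our starting point is the main theorem of Hillion, Johnson and Saumard
\cite{HJS}.

\begin{proposition}[\cite{HJS}]\label{prop:HJS}
If $X\in SLC(\Sigma,d)$, all its deficits are non-negative. If they all vanish,
$X$ is Gaussian.
\end{proposition}

Let $Z$ be a standard Gaussian vector and $W_2$ the quadratic Wasserstein
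distance. The best dimension-free quantitative form of
Proposition~\ref{prop:HJS} that we know of in the literature is
\begin{equation}\label{eq:known}
W_2^2(\widetilde X,Z)\le m .
\end{equation}
It follows from the Stein kernel estimates of Courtade, Fathi and Pananjady
\cite{CFP}. The related problem of splitting off a Gaussian factor was studied by
De Philippis and Figalli \cite{DF} and by Courtade and Fathi \cite{CF}. When $X$
is a Gaussian conditioned on a symmetric convex set, the deficits are, up to
normalization, the convex influences of De, Nadimpalli and Servedio \cite{DNS}.
These authors bound the variance of the indicator of the set by the total
influence, with a gain of the square root of a logarithm when all the influences
are small.

We determine the correct order in \eqref{eq:known} for each covariance matrix.
Theorem~\ref{thm:main} states that the supremum of $W_2^2(\widetilde X,Z)$, over
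all $X\in SLC(\Sigma,d)$ with a given covariance, lies between $c\,\Omega$ and
$C\,\Omega$. Each direction therefore gains its own squared logarithm, whatever
the other deficits may be. For example, if all the deficits equal $(\log d)/d$,
the right side of \eqref{eq:known} tends to infinity, whereas $\Omega$ tends to
zero.

In Section~\ref{sec:transport} we reduce the theorem to an inequality for convex
functions, which is proved in Section~\ref{sec:convex}. In
Section~\ref{sec:entropy} we show that the relative entropy of $X$ from the
Gaussian with the same mean and covariance is at most $Cm/\log(em/q)$.

Throughout, $c$ and $C$ are positive universal constants that may change from
line to line. The norm $\|\cdot\|$ and the scalar product of matrices and tensors
are the Hilbert--Schmidt ones, and $H_I$ is the principal submatrix of $H$ on the
index set $I$. For a function $u$ on $\RR^d$, $u''$ is its Hessian and $\EE u$
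means $\EE u(Z)$. We write $u=\sum_{\alpha\in\NN^d}u_\alpha h_\alpha$ in the
orthonormal Hermite basis, for which
$\partial_ih_\alpha=\sqrt{\alpha_i}\,h_{\alpha-e_i}$. Finally, $\CC$ is the class
of convex $C^2$ functions with bounded Hessian.

\section{The transport bound via Caffarelli's contraction theorem}
\label{sec:transport}

\begin{theorem}\label{thm:main}
Let $d\ge1$ and let $\Sigma$ be positive definite.
\begin{enumerate}
\item[(a)] Every $X\in SLC(\Sigma,d)$ satisfies
\[
W_2^2(\widetilde X,Z)\le C\sum_{i=1}^d\frac{\eps_i}{\log^2(e/\eps_i)} .
\]
\item[(b)] For every matrix $V$ with $0\prec V\preceq\Sigma$, there is
$X\in SLC(\Sigma,d)$ with covariance $V$ for which the reverse inequality holds,
with $c$ in place of $C$.
\end{enumerate}
\end{theorem}

We first recall the transport facts that we need. Call a centred vector $X$
\emph{regular} if its density is $e^{-\varphi}$, with $\varphi$ smooth and
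$\Id\preceq\varphi''\preceq\beta\,\Id$ for some finite $\beta$. The optimal
transport map from $Z$ to a regular $X$ is the gradient of a smooth convex
function $\phi$. Caffarelli's contraction theorem \cite{Caf}, applied to this map
and to its inverse, shows that $A=\phi''$ satisfies
\[
\beta^{-1/2}\,\Id\preceq A\preceq\Id ;
\]
see \cite[Section 2]{KM} for these statements. The Gaussian Poincar\'e inequality
then gives
\begin{equation}\label{eq:poinc}
\cova(X)\preceq\EE A^2\preceq\EE A\preceq\Id .
\end{equation}
The next estimate is essentially due to Kolesnikov \cite{Kol}. We include the
argument.

\begin{lemma}\label{lem:energy}
Let $X$ be regular, with $\cova(X)=\diag(1-\eps_i)$. Then for each $i$,
\[
\EE\|\partial_iA\|^2\le\EE\|\partial_i\log A\|^2\le\eps_i .
\]
\end{lemma}

\begin{proof}
The change of variables formula reads
$\log\det A=\varphi(\nabla\phi)-|x|^2/2+\mathrm{const}$. Put
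$\mathcal Lg=\tr(A^{-1}g'')-\langle\nabla\varphi(\nabla\phi),\nabla g\rangle$.
Differentiating the formula once shows that
$\EE[\xi\mathcal Lg]=-\EE\langle A^{-1}\nabla g,\nabla\xi\rangle$ for smooth
compactly supported $\xi$. Differentiating it twice gives, with
$\mathcal E_i=\|A^{-1/2}(\partial_iA)A^{-1/2}\|^2$,
\[
\mathcal LA_{ii}=\mathcal E_i+\langle\varphi''(\nabla\phi)Ae_i,Ae_i\rangle-1
\ge\mathcal E_i-(1-|Ae_i|^2).
\]
The function $1-|Ae_i|^2$ is non-negative, and its mean is at most $\eps_i$ by
\eqref{eq:poinc}. Also $\nabla A_{ii}=(\partial_iA)e_i$, so
$|A^{-1}\nabla A_{ii}|^2\le\beta\mathcal E_i$. For a cutoff $0\le\xi\le1$ we
obtain
\[
\EE[\xi^2\mathcal E_i]\le\eps_i
+2\sup|\nabla\xi|\,\big(\beta\,\EE[\xi^2\mathcal E_i]\big)^{1/2}.
\]
Letting $\xi\uparrow1$ with $\sup|\nabla\xi|\to0$ yields
$\EE\mathcal E_i\le\eps_i$. In an eigenbasis of $A$, the entries of
$\partial_i\log A$ are those of $\partial_iA$ multiplied by
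$(\log a-\log b)/(a-b)$, where $a,b\in(0,1]$ are the corresponding eigenvalues.
This factor lies between $1$ and $(ab)^{-1/2}$, which proves the lemma.
\end{proof}

The main step is the following inequality, proved in Section~\ref{sec:convex}.
Its form is modelled on Talagrand's influence inequality \cite{Tal}.

\begin{proposition}\label{prop:convex}
Let $u\in\CC$ with $\EE\nabla u=0$, and let $\eps_1,\dots,\eps_d\in[0,1]$.
Suppose that
\begin{equation}\label{eq:hyp}
\EE u''\preceq\diag(\eps_i)\qquad\text{and}\qquad
\sum_\alpha\alpha_i|\alpha|^2u_\alpha^2\le8\eps_i\quad\text{for all }i.
\end{equation}
Then $\EE|\nabla u|^2\le C\sum_i\eps_i/\log^2(e/\eps_i)$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
After an affine change of variables, we may assume that $\Sigma=\Id$, that
$\EE X=0$ and that the covariance is diagonal.

(a) For $0<s<1$ and $Z$ independent of $X$, the vector
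$X_s=\sqrt{1-s}\,X+\sqrt s\,Z$ belongs to $SLC(\Id,d)$ by stability under
convolution \cite{SW}. It is regular with $\beta=1/s$, and its deficits are
$(1-s)\eps_i$. Letting $s\to0$, we see that it suffices to treat regular $X$.

Put $u=|x|^2/2-\phi$ and $M=u''=\Id-A$. Then $u\in\CC$, $\EE\nabla u=0$ and
$\EE|\nabla u|^2=W_2^2(X,Z)$. By \eqref{eq:poinc} we have
$\EE M^2\preceq\EE M\preceq\diag(\eps_i)$. Together with Lemma~\ref{lem:energy},
this gives
\[
\sum_\alpha\alpha_i(|\alpha|-1)^2u_\alpha^2
=\EE|Me_i|^2+\EE\|\partial_iM\|^2\le2\eps_i .
\]
Since $u_\alpha=0$ for $|\alpha|=1$, both conditions in \eqref{eq:hyp} hold, and
Proposition~\ref{prop:convex} applies.

(b) In dimension one, let $Y_a$ be $Z$ conditioned on $|Z|\le a$. Write
$p=\PP(|Z|>a)$ and let $\gamma$ be the Gaussian density. Then $Y_a\in SLC(1,1)$,
and its deficit $\eps=2a\gamma(a)/(1-p)$ takes every value in $(0,1)$. Clearly
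$W_2^2(Y_a,Z)\ge\EE(|Z|-a)_+^2$. As $a\to\infty$,
\[
\EE(|Z|-a)_+^2\sim4\gamma(a)/a^3,\qquad
\eps/\log^2(e/\eps)\sim8\gamma(a)/a^3 .
\]
Both quantities are positive and continuous in $a$, and both tend to $1$ as
$a\to0$. Their ratio is therefore bounded below. Now take independent coordinates
of this type with the prescribed deficits, using a Gaussian coordinate when
$\eps_i=0$. The result follows because $W_2^2$ is additive over products.
\end{proof}

\section{Hermite coefficients of convex functions}\label{sec:convex}

The second condition in \eqref{eq:hyp} controls the Hermite coefficients of high
degree. For the others we use convexity, and average out the coordinates in
groups, in decreasing order of their deficits. Corollary~\ref{cor:removal} below
describes the effect of one such averaging.

For $u\in\CC$ we write $M=u''$ and
\[
H=\EE M,\qquad T_{ijk}=\EE[M_{ij}Z_k],\qquad
F_{ijkl}=\EE[M_{ij}(Z_kZ_l-\delta_{kl})],\qquad N^2=\EE\|M\|^2 .
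\]
Gaussian integration by parts shows that $T$ and $F$ are symmetric in all their
indices. By Bessel's inequality, $\|H\|\le N$ and $\|F\|\le\sqrt2N$. As in the
work of Chen and Klartag \cite{CK} on moment maps, the full symmetry of these
derivative tensors is essential.

\begin{lemma}\label{lem:test}
Let $Q$ be obtained from $T$ by replacing some entries by zero, and suppose that
it is supported in $I\times J\times K$. Write $Q_i$ for the $d\times d$ matrix
$(Q_{ijk})_{j,k}$. Assume that $s_i>0$ for $i\in I$, that $\eta>0$, and that
\begin{equation}\label{eq:eta}
\sum_{i\in I}s_i^{-2}|Q_iv|^2\le\eta^2|v|^2\qquad\text{for all }v\in\RR^d.
\end{equation}
Let $F^*$ be the restriction of $F$ to the quadruples that have a rearrangement
in $J\times K\times J\times K$. Then
\[
\|Q\|^2\le\sum_{i\in I}s_i^2+\|H_I\|\big(\theta\|F^*\|+\eta\|H_K\|\big)
\]
with $\theta=1$. If the $Q_i$ are strictly triangular for a common ordering of
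the coordinates, the same holds with $\theta=12^{-1/2}+\eta$.
\end{lemma}

\begin{proof}
Define matrices on $I\times I$ by $\Gamma_{ip}=\langle Q_i,Q_p\rangle$ and
$\Lambda=(\Gamma+\diag(s_i^2))^{1/2}$, so that
$\|\Lambda\|^2=\|Q\|^2+\sum s_i^2$. Put
\[
a_i=\Lambda^{1/2}e_i,\qquad B_i=\sum_p(\Lambda^{-1/2})_{ip}Q_p,\qquad
U_i=\sum_p(\Lambda^{-1})_{ip}Q_p .
\]
Since $\Lambda^{-2}\preceq\diag(s_i^{-2})$, assumption \eqref{eq:eta} gives
$\sum_i|U_iv|^2\le\eta^2|v|^2$. Hence, for every matrix $E$,
\begin{equation}\label{eq:U}
\sum_i\|U_iE\|^2\le\eta^2\|E\|^2,\qquad\text{and also}\qquad
\sum_iB_i\otimes B_i=\sum_iU_i\otimes Q_i=\sum_iQ_i\otimes U_i .
\end{equation}
Let $Y$ be the symmetrization of $\sum_iB_i\otimes B_i$ in all four indices. By
the symmetry of $T$ and $F$, and by \eqref{eq:U},
\begin{align*}
\sum_i\EE\langle Ma_i,B_i^TZ\rangle&=\langle T,Q\rangle=\|Q\|^2,\\
\sum_i\EE\langle Ma_i,a_i\rangle&=\langle H_I,\Lambda\rangle
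\le\|H_I\|\|\Lambda\|,\\
\sum_i\EE\langle MB_i^TZ,B_i^TZ\rangle
&=\langle F,Y\rangle+\sum_i\langle H,U_i^TQ_i\rangle
\le\|F^*\|\|Y\|+\eta\|H_K\|\|Q\| .
\end{align*}
Suppose that $\|Y\|\le\theta\|\Lambda\|$. As $M\succeq0$, the Cauchy--Schwarz
inequality gives
\[
\|Q\|^4\le\|\Lambda\|^2\|H_I\|\big(\theta\|F^*\|+\eta\|H_K\|\big).
\]
This proves the lemma, because $\|Q\|^4/\|\Lambda\|^2\ge\|Q\|^2-\sum s_i^2$.

It remains to bound $Y$. The Gram matrix of the $B_i$ is
$\Lambda^{-1/2}\Gamma\Lambda^{-1/2}\preceq\Lambda$. Thus
$\|Y\|^2\le\sum_{i,p}\langle B_i,B_p\rangle^2\le\|\Lambda\|^2$, which is the case
$\theta=1$. In the triangular case put $\bar B_i=(B_i+B_i^T)/2$. Averaging over
the three pairings of four indices gives
\begin{equation}\label{eq:Y}
\|Y\|^2=\frac13\sum_{i,p}\langle\bar B_i,\bar B_p\rangle^2
+\frac23\sum_{i,p}\tr(\bar B_i\bar B_p\bar B_i\bar B_p).
\end{equation}
By triangularity $\langle\bar B_i,\bar B_p\rangle=\frac12\langle B_i,B_p\rangle$,
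so the first term is at most $\|\Lambda\|^2/12$.

The second sum is an average of sixteen sums, according to which factors are
transposed. If none or all of them are transposed, the traces vanish. Otherwise,
after a cyclic rotation and possibly an exchange of the names $i$ and $p$, the
first factor is not transposed and the last one is. Let $\sharp$ and $\flat$ each
denote a possible transposition. By \eqref{eq:U} and Cauchy--Schwarz,
\[
\sum_{i,p}\tr(B_iB_p^\sharp B_i^\flat B_p^T)
=\sum_{i,p}\big\langle U_iQ_p^\sharp,\,U_p(Q_i^\flat)^T\big\rangle
\le\eta^2\|Q\|^2 .
\]
Hence \eqref{eq:Y} is at most $(1/12+\eta^2)\|\Lambda\|^2$.
\end{proof}

For $S\subset\{1,\dots,d\}$, let $T^S$ and $F^S$ be the restrictions of $T$ to
$S\times S\times S^c$ and of $F$ to $S\times S\times S^c\times S^c$. What matters
in the next lemma is that the two numerical coefficients are smaller than one.

\begin{lemma}\label{lem:two}
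For all $u\in\CC$, $L\ge1$ and $S\subset\{1,\dots,d\}$,
\begin{align}
\|T\|^2&\le\tfrac9{10}\|H\|\|F\|+C\big(L\|H\|^2+e^{-L}N^2\big),\label{eq:one}\\
\|T^S\|^2&\le\tfrac34\|H_S\|\|F^S\|+CN\|H_{S^c}\| .\label{eq:two}
\end{align}
\end{lemma}

\begin{proof}
We begin with a construction that applies to any symmetric $3$-tensor
$\widehat T$. Choose an orthonormal basis in which the matrix
$(\sum_{j,k}\widehat T_{ijk}\widehat T_{pjk})_{i,p}$ equals $\diag(\sigma_i^2)$.
Then
\begin{equation}\label{eq:sigma}
\sum_i\sigma_i^2=\|\widehat T\|^2,\qquad
\sum_{i,j}\Big(\sum_k\widehat T_{ijk}v_k\Big)^2=\sum_k\sigma_k^2v_k^2 .
\end{equation}
Indices with $\sigma_i=0$ carry no entry of $\widehat T$, and we omit them. Fix
$R=10^5$ and call $n_i=\lfloor\log_R\sigma_i\rfloor$ the level of $i$. For an
integer $r$ put
\[
Q^r_{ijk}=\widehat T_{ijk}\,\mathbf 1\{n_k\le\min(n_i,n_j)+r\}.
\]
Group the pairs $(i,j)$ by the value $n$ of $\min(n_i,n_j)$, and apply
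\eqref{eq:sigma} to the vector $(v_k\mathbf 1\{n_k\le n+r\})_k$. This gives
\[
\sum_i\sigma_i^{-2}|Q^r_iv|^2
\le\sum_nR^{-2n}\sum_{k:\,n_k\le n+r}\sigma_k^2v_k^2\le2R^{2r+2}|v|^2 .
\]
So $Q^r$, and its restriction to any product set, satisfies \eqref{eq:eta} with
$s_i=\sigma_i/20$ and $\eta=30R^{r+1}$. For $r=-2$ we have $\eta=3\cdot10^{-4}$,
and the matrices $Q^{-2}_i$ are strictly triangular when the coordinates are
ordered by level.

\emph{Proof of \eqref{eq:one}.} Take $\widehat T=T$, which is allowed since the
statement is invariant under rotations. In any triple of indices, either one
level is at least two below both of the others, or two of the levels differ by at
most one. With $I_n=\{i:n_i\in\{n,n+1\}\}$ we therefore have
\[
\|T\|^2\le3\|Q^{-2}\|^2+3\sum_n\tau_n,\qquad
\tau_n=\sum_{i,j\in I_n}\sum_kT_{ijk}^2 .
\]
Lemma~\ref{lem:test} gives
\begin{equation}\label{eq:far}
3\|Q^{-2}\|^2\le\tfrac3{400}\|T\|^2+0.87\,\|H\|\|F\|+\|H\|^2 .
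\end{equation}
To bound $\tau_n$, consider the symmetric Gaussian matrix
$E_n=R^{-n-2}(\sum_kT_{ijk}Z_k)_{i,j\in I_n}$. By \eqref{eq:sigma},
$\EE E_n^2\preceq\Id$. Every centred symmetric Gaussian matrix $E$ satisfies
$\EE\tr e^{bE}\le\tr e^{b^2\EE E^2/2}$ for all real $b$, see \cite{Oli}. Take
$b=\sqrt{2L}$. Since $(x-b)_+^2\le e^{b(x-b)}$, we get
$\EE\|(E_n-b\,\Id)_+\|^2\le|I_n|e^{-L}$. Using $M\succeq0$ and
$E_n\preceq b\,\Id+(E_n-b\,\Id)_+$, we deduce
\[
\tau_n=R^{n+2}\,\EE\langle M_{I_n},E_n\rangle
\le R^{n+2}|I_n|^{1/2}
\Big(b\|H_{I_n}\|+e^{-L/2}\big(\EE\|M_{I_n}\|^2\big)^{1/2}\Big).
\]
Each index lies in two of the sets $I_n$, and $\sum_nR^{2n}|I_n|\le2\|T\|^2$.
Hence
\[
3\sum_n\tau_n\le6R^2\|T\|\big(b\|H\|+e^{-L/2}N\big)
\le\tfrac1{100}\|T\|^2+C\big(L\|H\|^2+e^{-L}N^2\big).
\]
Adding \eqref{eq:far} and absorbing the multiples of $\|T\|^2$ proves
\eqref{eq:one}.

\emph{Proof of \eqref{eq:two}.} Let $\widehat T$ consist of the entries of $T$
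with exactly one index in $S^c$. The matrix to be diagonalized is then block
diagonal, so it suffices to rotate within $\RR^S$ and $\RR^{S^c}$. Moreover
$\sum_{S}\sigma_i^2=2\|T^S\|^2$ and $\sum_{S^c}\sigma_i^2=\|T^S\|^2$.

Let $Q$ be the restriction of $Q^{-2}$ to $S\times S\times S^c$, and $Q'$ that of
$Q^1$ to $S^c\times S\times S$. Consider $(i,j,k)\in S\times S\times S^c$ with
$n_j\le n_i$. Either $n_k\le n_j-2$, or $n_j\le\min(n_k,n_i)+1$. Consequently
$\|T^S\|^2\le\|Q\|^2+2\|Q'\|^2$. For $Q$ we have $\|F^*\|=\sqrt6\|F^S\|$, so
Lemma~\ref{lem:test} gives
\begin{align*}
\|Q\|^2&\le\tfrac2{400}\|T^S\|^2+\|H_S\|\big(0.71\,\|F^S\|+\|H_{S^c}\|\big),\\
\|Q'\|^2&\le\tfrac1{400}\|T^S\|^2+\|H_{S^c}\|\big(\|F\|+C\|H_S\|\big).
\end{align*}
These three inequalities imply \eqref{eq:two}.
\end{proof}

We now reveal the Gaussian variables gradually and turn Lemma~\ref{lem:two} into
differential inequalities. This way of using an inequality between low levels is
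inspired by Eldan and Gross \cite{EG}, and \eqref{eq:G} below plays the role of
the Benjamini--Kalai--Schramm theorem \cite{BKS}. Write
$|\alpha_S|=\sum_{i\in S}\alpha_i$, and let $\bar u$ be the Gaussian average of
$u$ over the coordinates in $S$. Put
\[
G(t)=\sum_{|\alpha|\ge2}|\alpha|(|\alpha|-1)u_\alpha^2\,t^{|\alpha|-2},\qquad
G_S(t)=2\sum_{|\alpha_S|=2}u_\alpha^2\,t^{|\alpha|-2},\qquad
\zeta^2=\EE\|\bar u''\|^2 .
\]
Thus $G(0)=\|H\|^2$, $G(1)=N^2$ and $G_S(0)=\|H_S\|^2$.

\begin{proposition}\label{prop:ode}
There is a universal $c_0\in(0,1)$ such that, for all $u\in\CC$ and all $S$,
\begin{align}
G(1/4)&\le e\,G(0)^{c_0}G(1)^{1-c_0},\label{eq:G}\\
G_S(t)&\le(1-t)^{-2}\big(\|H_S\|^2+CN\zeta\big)\qquad(0\le t<1).\label{eq:GS}
\end{align}
\end{proposition}

\begin{proof}
Let $\Phi$ be a bounded matrix-valued function. Put
$g(t)=\sum_\alpha\|\Phi_\alpha\|^2t^{|\alpha|}$ and
$\Phi^x(z)=\Phi(\sqrt t\,x+\sqrt{1-t}\,z)$. By the addition formula for Hermite
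polynomials, the squared $L^2$ norm of the part of $\Phi^x$ of degree $j$ has
Gaussian average in $x$ equal to $(1-t)^jg^{(j)}(t)/j!$. Therefore the tensors
$\EE\Phi^x$, $\EE[\Phi^x\otimes Z]$ and $\EE[\Phi^x\otimes(ZZ^T-\Id)]$ have mean
squared norms
\begin{equation}\label{eq:levels}
g(t),\qquad(1-t)g'(t),\qquad(1-t)^2g''(t).
\end{equation}

For \eqref{eq:G} we may assume $G(0)>0$, since otherwise $M=0$. Apply
\eqref{eq:one} to the function $z\mapsto(1-t)^{-1}u(\sqrt t\,x+\sqrt{1-t}\,z)$,
with $L=L(t)=\log(eG(1)/G(t))\ge1$. Average over $x$, using Cauchy--Schwarz and
\eqref{eq:levels} with $\Phi=M$. We obtain
\[
G'\le\tfrac9{10}\sqrt{GG''}+C_1LG\qquad\text{on }[0,1/2].
\]
Put $y=G'/G=-L'$ and $C_2=\max(20C_1,40)$. Wherever $y>C_2L$, we have
$y'=G''/G-y^2\ge y^2/10$. Suppose that $y>C_2L$ at some $t_0\le1/4$. As $L$ is
non-increasing, this inequality then persists up to $1/2$. Integrating
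$(1/y)'\le-1/10$ gives $y(t_0)\le40$, a contradiction. Hence $-L'\le C_2L$ on
$[0,1/4]$, so $L(1/4)\ge e^{-C_2/4}L(0)$. This implies \eqref{eq:G}.

For \eqref{eq:GS}, write points as $(w,z)\in\RR^S\times\RR^{S^c}$ and apply
\eqref{eq:two} to $(w,z)\mapsto u(w,\sqrt t\,x+\sqrt{1-t}\,z)$. The quantities
$N$ and $\|H_{S^c}\|$ attached to this function have mean squares in $x$ at most
$N^2$ and $(1-t)^2\zeta^2$. Using \eqref{eq:levels} with $\Phi(z)$ equal to the
average of $M_S(w,z)$ over $w$, we find
\[
G_S'\le\tfrac34\sqrt{G_SG_S''}+a\qquad\text{on $[0,1)$, for every }a>CN\zeta .
\]
Let $\psi=G_S+20a/(1-t)$. Since $21\le15\sqrt2$, Cauchy--Schwarz gives
\[
0<\psi'\le\frac34\Big(\sqrt{G_SG_S''}+\frac{20\sqrt2\,a}{(1-t)^2}\Big)
\le\frac34\sqrt{\psi\psi''}.
\]
In particular $\psi\psi''\ge\frac32(\psi')^2$, which says that $\psi^{-1/2}$ is
concave. Being positive on $[0,1)$, it satisfies
$\psi(t)^{-1/2}\ge(1-t)\psi(0)^{-1/2}$, and \eqref{eq:GS} follows.
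\end{proof}

\begin{corollary}\label{cor:removal}
For all $u\in\CC$, all $S$ and all $\kappa\ge1$,
\[
\sum_{|\alpha|\ge2}u_\alpha^2\,4^{-|\alpha_S|}e^{-|\alpha|/\kappa}
\le C\kappa^2N^{2-c_0}\big(\|H_S\|^2+\zeta^2\big)^{c_0/2}.
\]
\end{corollary}

\begin{proof}
Put $r^2=\|H_S\|^2+\zeta^2$, so that $r\le N$. The terms with $|\alpha_S|=0$
contribute at most $\zeta^2\le Nr$. Next let $\bar M\succeq0$ be the average of
$M$ over $w$, and let $B$ be its $S\times S^c$ block. The terms with
$|\alpha_S|=1$ contribute at most $\EE\|B\|^2$. Positivity gives
$\|B\|^2\le\|\bar M_S\|\|\bar M_{S^c}\|$, so this is at most $N\zeta\le Nr$.

For the remaining terms take $t=e^{-1/\kappa}$. For each fixed $z$, apply
\eqref{eq:G} to the convex function
$w\mapsto\EE\,u(w,\sqrt t\,z+\sqrt{1-t}\,Z')$, where $Z'$ is standard Gaussian in
$\RR^{S^c}$. Averaging over $z$ by H\"older's inequality, we get
\[
\sum_{|\alpha_S|\ge2}|\alpha_S|(|\alpha_S|-1)\,4^{2-|\alpha_S|}\,
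t^{|\alpha|-|\alpha_S|}u_\alpha^2\le e\,G_S(t)^{c_0}N^{2-2c_0}.
\]
Finally, $G_S(t)\le C\kappa^2Nr$ by \eqref{eq:GS}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:convex}]
By continuity we may assume that all the $\eps_i$ are positive. Define $\ell_i$
and $\Omega$ as before, and let
$\omega=\EE|\nabla u|^2=\sum_{|\alpha|\ge2}|\alpha|u_\alpha^2$. Fix $\kappa\ge2$
and put
\[
b_i=\frac1\kappa+\frac\kappa{\ell_i^2},\qquad
\ZZ_I(\lambda)=\frac1{\omega+\Omega}
\sum_{|\alpha|\ge2,\ \mathrm{supp}\,\alpha\subset I}
u_\alpha^2\,e^{-\lambda\langle b,\alpha\rangle}.
\]
Since $\ZZ_I(0)\le1$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\ZZ_I(\lambda)^{\lambda'/\lambda}\le\ZZ_I(\lambda')
\qquad\text{for }0<\lambda\le\lambda'.
\end{equation}
Let $\lambda_j=2^j\sqrt\kappa$, and let $p$ be the largest integer with
$\lambda_p\le\kappa$. Put $I_j=\{i:\ell_i\ge\lambda_j\}$ for $0\le j\le p$, put
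$I_{p+1}=\emptyset$, and let $z_j=\ZZ_{I_j}(\lambda_j)$. We claim that there are
universal constants $c_1,\kappa_0>0$ such that
\begin{equation}\label{eq:claim}
z_0\le e^{-c_1\sqrt\kappa}\qquad\text{whenever }\kappa\ge\kappa_0 .
\end{equation}

Fix $j\le p$ and let $S=I_j\setminus I_{j+1}$. On $S$ we have
$b_i\ge\kappa/(4\lambda_j^2)$. For $j<p$ this holds because $\ell_i<2\lambda_j$,
and for $j=p$ because $\lambda_p>\kappa/2$. Set
$\rho_i=e^{-(\lambda_j+1)b_i/2}$ on $I_j$ and $\rho_i=0$ elsewhere, and consider
\[
v(x)=(\omega+\Omega)^{-1/2}\,
\EE\,u\Big(\big(\rho_ix_i+\sqrt{1-\rho_i^2}\,Z_i\big)_{i\le d}\Big).
\]
Then $v\in\CC$ and $v_\alpha=(\omega+\Omega)^{-1/2}\rho^\alpha u_\alpha$. We have
$|\alpha|^2e^{-\langle b,\alpha\rangle}\le\kappa^2$ and
$\eps_i\ell_i^2\le Ce^{-\ell_i/2}$. Using also \eqref{eq:holder} and the first
condition in \eqref{eq:hyp}, we see that the quantities attached to $v$ and $S$
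satisfy
\[
N^2\le\kappa^2z_j,\qquad
\zeta^2\le\kappa^2\ZZ_{I_{j+1}}(\lambda_j)\le\kappa^2z_{j+1}^{1/2},\qquad
\|H_S\|^2\le\frac1\Omega\sum_{i\in S}\eps_i^2\le Ce^{-\lambda_j/2}.
\]
By the lower bounds on $b_i$, the left side of Corollary~\ref{cor:removal} for
$v$ is at least $\ZZ_{I_j}(\lambda_j+2+8\lambda_j^2/\kappa)$. As
$\lambda_j^2\ge\kappa$, the corollary and \eqref{eq:holder} give
\[
z_j^{1+10\lambda_j/\kappa}\le C\kappa^4z_j^{1-c_0/2}
\big(e^{-\lambda_j/2}+z_{j+1}^{1/2}\big)^{c_0/2}.
\]
Put $x_j=\min(1/2,-\lambda_j^{-1}\log z_j)\ge0$, so that $x_{p+1}=1/2$. The
bracket above is at most $2e^{-\lambda_jx_{j+1}}$. Taking logarithms, we obtain
\[
x_{j+1}\le\Big(1+\frac{C_3\lambda_j}\kappa\Big)x_j
+\frac{C_3\log\kappa}{\lambda_j},
\]
an inequality which is trivial when $x_j=1/2$. Now
$\sum_{j\le p}\lambda_j/\kappa\le2$ and $\sum_j1/\lambda_j\le2/\sqrt\kappa$.
Hence $1/2\le e^{2C_3}(x_0+2C_3\kappa^{-1/2}\log\kappa)$, which proves
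\eqref{eq:claim}.

Let $a\le\min(1,c_1/4,1/\kappa_0)$ be a positive constant. Call $\alpha$
\emph{light} if $|\alpha|\sum_i\alpha_i/\ell_i^2<a^2$. By the second condition in
\eqref{eq:hyp},
\[
\sum_{\alpha\text{ not light}}|\alpha|u_\alpha^2
\le\frac1{a^2}\sum_i\frac1{\ell_i^2}\sum_\alpha\alpha_i|\alpha|^2u_\alpha^2
\le\frac{8\Omega}{a^2}.
\]
For the light multi-indices of a given degree $n\ge2$, we use \eqref{eq:claim}
with $\kappa=n/a$. They are supported in $I_0$ and satisfy
$\langle b,\alpha\rangle\le2a$. Therefore
\[
\sum_{\alpha\text{ light},\ |\alpha|=n}u_\alpha^2
\le(\omega+\Omega)\,e^{2a\sqrt\kappa}z_0
\le(\omega+\Omega)\,e^{-\frac{c_1}2\sqrt{n/a}}.
\]
Choose $a$ so small that $\sum_{n\ge2}ne^{-\frac{c_1}2\sqrt{n/a}}\le1/2$. Then
$\omega\le8\Omega/a^2+(\omega+\Omega)/2$. Since $\omega$ is finite,
$\omega\le C\Omega$.
\end{proof}

\section{An entropic analog}\label{sec:entropy}

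Let $h$ denote differential entropy and $D(\cdot\,\|\,\cdot)$ relative entropy.
The quantity
\[
D(X)=\tfrac12\log\det\big(2\pi e\cova(X)\big)-h(X)
\]
is the relative entropy of $X$ from the Gaussian with the same mean and
covariance. It is affine invariant, and $D(X)\le D(\widetilde X\|Z)$.

\begin{theorem}\label{thm:entropy}
Let $d\ge1$ and let $\Sigma$ be positive definite.
\begin{enumerate}
\item[(a)] Every $X\in SLC(\Sigma,d)$ with $m>0$ satisfies
$D(X)\le Cm/\log(em/q)$.
\item[(b)] For every $V$ with $0\prec V\preceq\Sigma$, there is
$X\in SLC(\Sigma,d)$ with covariance $V$ and $D(X)\ge c\sum_i\eps_i/\ell_i$. In
particular, (a) has the optimal order when the non-zero deficits are equal.
\end{enumerate}
\end{theorem}

We first treat covariance matrices that are bounded below. The idea of bounding
the entropy through the covariance of $A$ and $\log A$ appears in the proof of
the slicing theorem by Kipp and Milman \cite{KM}, who take the use of Gaussian
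transport from \cite{OA}.

\begin{proposition}\label{prop:nondeg}
If $X\in SLC(\Sigma,d)$ and $\cova(X)\succeq\Sigma/20$, then
$D(\widetilde X\|Z)\le C\sqrt{m\Omega}$.
\end{proposition}

\begin{proof}
We normalize as in the proof of Theorem~\ref{thm:main}. The approximations $X_s$
keep the lower bound on the covariance, and relative entropy is lower
semicontinuous. So we may assume that $X$ is regular. Put $\omega=W_2^2(X,Z)$ and
$\Theta(x)=x-1-\log x\ge0$. The change of variables formula gives
\[
D(X\|Z)=\omega/2+\EE\tr\Theta(A).
\]
Let $B=-\log A=M+\Theta(A)$. Since $\Theta(x)\le(1-x)\log(1/x)$, we have
$\tr\Theta(A)\le\langle M,B\rangle$. In the Hermite expansion of
$\EE\langle M,B\rangle$, the constant term satisfies
\[
\langle\EE M,\EE B\rangle=\|\EE M\|^2+\langle\EE M,\EE\Theta(A)\rangle
\le\omega+\tfrac{19}{20}\,\EE\tr\Theta(A).
\]
For the other terms, $M=u''$ and Lemma~\ref{lem:energy} give
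\[
\sum_{\alpha\ne0}\frac{\|M_\alpha\|^2}{|\alpha|}
=\sum_{|\alpha|\ge3}\frac{|\alpha|(|\alpha|-1)}{|\alpha|-2}u_\alpha^2\le2\omega,
\qquad\sum_\alpha|\alpha|\,\|B_\alpha\|^2\le m .
\]
By Cauchy--Schwarz, $\EE\tr\Theta(A)\le20(\omega+\sqrt{2\omega m})$. We conclude
using $\omega\le C\Omega$ and $\Omega\le m$.
\end{proof}

To remove the lower bound on the covariance we use a theorem of Letwin
\cite[Theorem 1.2]{Let}. It states that $\var\langle BX,X\rangle\le8\|B\|^2$ for
every symmetric $B$ and every log-concave $X$ that is isotropic, meaning centred
with identity covariance. Taking $B=\chi:=\EE[X_1XX^T]$ and using
Cauchy--Schwarz, we get $\|\chi\|^2\le8$. The perturbation in the next proof is
an infinitesimal step of Eldan's stochastic localization \cite{Eld}, which
Klartag and Lehec combine with the same bound in \cite{KL2}.

\begin{lemma}\label{lem:extend}
Let $g(\eps)=\Theta(1-20\eps/21)$, and fix $d$, $a\ge0$ and $b\ge1$. Suppose that
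\[
D(X)\le am+b\sum_ig(\eps_i)
\]
for all $\Sigma$ and all $X\in SLC(\Sigma,d)$ with $\cova(X)\succeq\Sigma/20$.
Then the same inequality holds for all $\Sigma$ and all $X\in SLC(\Sigma,d)$.
\end{lemma}

\begin{proof}
Consider pairs $(f,P)$, where $f$ is a density, $P\succeq0$, and
$f(x)e^{\langle Px,x\rangle/2}$ is log-concave. Let $V$ be the covariance of $f$
and let $\eps_i$ be the eigenvalues of $\Id-PV$. Define
\begin{align*}
\Psi(f,P)&=D(f)-\sum_i\big(a\eps_i+bg(\eps_i)\big)\\
&=D(f)+\big(a-\tfrac{20}{21}b\big)\tr(PV)
+b\log\det\big(\tfrac1{20}\Id+PV\big)+\mathrm{const}.
\end{align*}
We must show that $\Psi\le0$. By affine invariance it suffices to consider
isotropic $f$. Then $P\preceq\Id$, as one sees by applying
Proposition~\ref{prop:HJS} to the density proportional to $fe^{-\delta|x|^2}$ and
letting $\delta\to0$. In a fixed dimension, isotropic log-concave densities have
a common exponentially decaying upper bound, and any sequence of them has a
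subsequence that converges almost everywhere \cite{CS,KS}. By dominated
convergence, $\Psi$ attains its maximum at some pair $(f,P)$ with $f$ isotropic.
If $P\succeq\Id/20$, the maximum is non-positive by assumption.

Otherwise we may suppose that $Pe_1=pe_1$ with $p<1/20$. For small $s$, let $f_s$
be the density proportional to $f(x)e^{sx_1-s^2x_1^2/2}$, and let
$P_s=P+s^2e_1e_1^T$. This is an admissible pair. The Taylor expansion of
$e^{sx_1-s^2x_1^2/2}$ in $s$ has no quadratic term. It follows that $f_s$ has
mean $se_1+O(s^3)$, and that for some real $h_1$
\[
V_s=\Id+s\chi-s^2e_1e_1^T+O(s^3),\qquad h(f_s)=h(f)+h_1s-s^2/2+O(s^3).
\]
In particular $P_sV_s=P+sP\chi+s^2(1-p)e_1e_1^T+O(s^3)$. Put
$E=(\Id/20+P)^{-1}P$, so that $0\preceq E\preceq\Id$. The coefficient of $s^2$ in
$\Psi(f_s,P_s)$ is
\[
-\frac{\|\chi\|^2}4+a(1-p)
+b\Big[(1-p)\Big(\frac1{p+1/20}-\frac{20}{21}\Big)
-\frac12\tr(E\chi E\chi)\Big].
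\]
Since $\|\chi\|^2\le8$, this is at least $-2+b\,(0.95\cdot9-4)>0$, which
contradicts maximality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
(a) Fix $\tau>0$. Separating the indices with $\ell_i\ge\tau$ from the others
gives $\Omega\le m/\tau^2+e^\tau q$. Hence
$\sqrt{m\Omega}\le m/\tau+\tau\Omega\le2m/\tau+e^{2\tau}q$. By
Proposition~\ref{prop:nondeg},
\[
D(X)\le C\big(m/\tau+e^{2\tau}q\big)
\]
whenever $\cova(X)\succeq\Sigma/20$. Since $c\eps^2\le g(\eps)\le C\eps^2$ on
$[0,1]$, Lemma~\ref{lem:extend} extends this bound to all $X\in SLC(\Sigma,d)$,
with a larger universal constant. Now put $\ell=\log(em/q)\ge1$ and choose
$\tau=\ell/4$. Then $e^{2\tau}q=me^{1-\ell/2}\le2m/\ell$, which proves (a).

(b) For the truncated Gaussian $Y_a$ in the proof of Theorem~\ref{thm:main},
\[
D(Y_a)=-\log(1-p)+\tfrac12\big(\eps+\log(1-\eps)\big)>0 .
\]
The ratio of $D(Y_a)$ to $\eps/\log(e/\eps)$ is continuous in $a$. It tends to
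$1/2$ as $a\to\infty$, and to $\frac12\log(\pi e/6)>0$ as $a\to0$. It is
therefore bounded below, and $D$ is additive over products.
\end{proof}

\begin{remark}
Since $m\le d$, Theorem~\ref{thm:entropy}(a) gives $D(X)\le Cd$ for every
log-concave $X$, by approximation. This is the entropic form of the slicing
theorem of Klartag and Lehec \cite{KL1}, whose sharp constant was announced in
\cite{OA}. Theorem~\ref{thm:entropy} thus connects the slicing theorem with
Proposition~\ref{prop:HJS}: under strong log-concavity the dimension can be
replaced by $m/\log(em/q)$, at the price of a larger constant.
\end{remark}

\begin{remark}
The upper and lower bounds of Theorem~\ref{thm:main} match for every covariance
matrix, but those of Theorem~\ref{thm:entropy} do not. We do not know whether
$D(X)\le C\sum_i\eps_i/\ell_i$ holds in general. We have made no attempt to
optimize the universal constants.
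\end{remark}

\end{document}
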